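# Online concurrent learning in high-order tuners with arbitrary gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order tuners identify the parameters of a linear model by filtering a gradient law. For the concurrent learning tuners of Le and Teel, uniform global asymptotic stability is known when the data are recorded in advance and the gains satisfy $\kappa:=\gamma/(\beta\mu)\le 1/2$. We show that online recording removes the restriction on the gains. For $n$ parameters, exact measurements, and any positive gains, an explicit rule records at most $n\kappa$ data points and makes the tuners uniformly globally stable for every piecewise continuous regressor. For a bounded regressor, the stability is exponential if and only if the regressor is persistently exciting in the directions orthogonal to the recorded data. The count $n\kappa$ is asymptotically optimal among deterministic causal rules that start without data and never discard data. If $n\ge2$ and $\kappa>1$, such a rule needs more than $n\kappa/40$ points merely to keep the estimate bounded for all bounded, persistently exciting regressors. As $n$ and $\kappa$ both grow, it needs $(1-o(1))n\kappa$ points.

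## I. Introduction

The gradient algorithm for identifying a linear parametric model is uniformly asymptotically stable, for a bounded regressor, exactly when the regressor is persistently exciting [1]. Concurrent learning (CL) replaces this requirement by a rank condition on recorded data [2]. Rules for collecting such data online are given in [3], and a gradient-based estimator with a changing data set is analyzed in [4]. For the basic continuous-time gradient algorithm, the data are needed only for convergence, since the estimate is bounded for every positive gain.

High-order tuners, which go back to [5], pass the gradient update through a filter. Their analyses in [6], [7] constrain the adaptation gain $\gamma$ relative to the filter gain $\beta$ and the normalization gain $\mu$. Momentum with resets is combined with CL in [8]. The work closest to ours is that of Le and Teel [9, Thms. 1–4]. They prove uniform global asymptotic stability of two tuners when $\beta\ge2\gamma/\mu$, assuming either persistent excitation or a fixed, sufficiently rich data set. They leave the analysis of online recording open [9, Sec. IV-B].

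In this work, we show that online recording stabilizes the same two tuners for all positive gains, and we determine asymptotically how many data points this takes. In Section III, we give a stability condition that compares the current regressor with the square root of the data matrix. In Section IV, we enforce that condition by recording at most $n\kappa$ points, where $\kappa=\gamma/(\beta\mu)$. Our transient bound for this rule is exponential in $n$. Given sufficiently rich initial data, a second rule bounds the transient of the parameter error by an absolute constant, at the cost of a logarithmic factor in the count. In Section V, we show that the leading constant in $n\kappa$ cannot be reduced, for large $n$ and $\kappa$, by any deterministic causal rule that starts without data and never discards data.

## II. Notation and definitions

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. Symmetric matrices are ordered in the semidefinite sense. We use the standard facts that $0\le X\le Y$ implies $X^{1/2}\le Y^{1/2}$, and also $Y^{-1}\le X^{-1}$ if $X>0$. Piecewise continuous signals are taken to be right-continuous, with finite left limits and finitely many jumps on bounded intervals.

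The origin of a linear time-varying system with state $z$ is uniformly globally stable (UGS) if there is $C$ such that all solutions satisfy $|z(t)|\le C|z(t_\circ)|$ for $t\ge t_\circ\ge0$. It is uniformly globally exponentially stable (UGES) if $C$ can be replaced by $Ce^{-\alpha(t-t_\circ)}$ with $\alpha>0$. For these systems, UGES is equivalent to uniform global asymptotic stability (UGAS) [10, Thm. 4.11].

A signal $\phi$ is persistently exciting (PE) on a subspace $\mathcal V\subseteq\mathbb R^n$ if there are $T,\delta>0$ such that
$$\int_t^{t+T}(v^T\phi(s))^2ds\ge\delta|v|^2\qquad\forall t\ge0,\ v\in\mathcal V.$$

## III. Uniform global asymptotic stability in high-order tuners via a data-dependent condition

Let $y^*(t)=\phi^T(t)\theta^*$, where the piecewise continuous regressor $\phi$ and the output $y^*$ are measured and $\theta^*\in\mathbb R^n$ is unknown. Fix $\beta,\gamma,\mu>0$, and put $\mathcal N_t:=1+\mu|\phi(t)|^2$ and $\nabla L_t(\theta):=\phi(t)(\phi^T(t)\theta-y^*(t))$. At time $t$, finitely many data points $(\phi_k,y_k^*)$, $k\le N(t)$, are available, with $y_k^*=\phi_k^T\theta^*$. Points may be added but are never removed. Define
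$$B_t(\theta):=\sum_{k\le N(t)}\frac{\phi_k(\phi_k^T\theta-y_k^*)}{1+\mu|\phi_k|^2},\qquad P(t):=\sum_{k\le N(t)}\frac{\phi_k\phi_k^T}{1+\mu|\phi_k|^2}.$$
The tuners of [9] are
$$\dot\theta=-\beta\mathcal N_t(\theta-\vartheta),\qquad\dot\vartheta=-\gamma\big(\nabla L_t(\theta)+\mathcal N_tB_t(\theta)\big),\tag{1}$$
and
$$\dot\theta=-\beta(\theta-\vartheta),\qquad\dot\vartheta=-\gamma\big(\mathcal N_t^{-1}\nabla L_t(\theta)+B_t(\theta)\big).\tag{2}$$

We treat them together by using the time $\tau:=\beta\int_0^t\mathcal N_s\,ds$ for (1) and $\tau:=\beta t$ for (2). A prime denotes $d/d\tau$. Let
$$x:=\theta-\theta^*,\quad p:=\vartheta-\theta,\quad\kappa:=\frac{\gamma}{\beta\mu},\quad\psi:=\sqrt{\frac{\gamma}{\beta\mathcal N_t}}\,\phi,\quad Q:=\frac\gamma\beta P.$$
Since $B_t(\theta)=P(t)x$, both tuners become
$$x''+x'+(Q+\psi\psi^T)x=0,\qquad x'=p.\tag{3}$$
Here $|\psi|^2<\kappa$, and recording the current measurement adds $\psi\psi^T$ to $Q$. The inverse transformation is
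$$\phi=\psi\big/\sqrt{\mu(\kappa-|\psi|^2)}.\tag{4}$$
Thus $\phi$ is bounded if and only if $\sup|\psi|^2<\kappa$. In that case $d\tau/dt$ is bounded above and away from zero, and $\phi$ is PE on a subspace if and only if $\psi$ is PE on it in the time $\tau$.

**Assumption 1.** The regressor satisfies $|\phi(t)|\le M$ for all $t$ and is PE on $\mathbb R^n$, with constants $T,\delta$.

**Assumption 2.** The data set never has more than $N$ points, and there are $\rho\in(0,1)$ and $\Delta\ge0$ such that
$$\psi^T(I+2Q^{1/2})^{-1}\psi\le\rho\tag{5}$$
for all $\tau$ outside a union $E$ of at most $N$ intervals of length $\Delta$.

Under Assumption 2, $P(t)$ has a final value, denoted by $P_\infty$.

**Lemma 1.** *Let $c>0$ and $R\ge0$ be constant, and let $y''+cy'+(R+\psi\psi^T)y=0$. Define*
$$K:=cI+2R^{1/2},\quad\xi:=K^{1/2}y,\quad\eta:=K^{-1/2}(cy+2y'),\quad b:=K^{-1/2}\psi.$$
*Then $V:=|\xi|^2+|\eta|^2$ satisfies $V'\le2|b|^2V$ and*
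$$V'\le-(c-|b|^2)|\xi-\eta|^2-\big(b^T(\xi+\eta)\big)^2.\tag{6}$$

*Proof.* Let $w:=cy+2y'$. Since $4R=(K-cI)^2$,
$$2y'=w-cy,\qquad2w'=-cw+(2cK-K^2)y-4\psi\psi^Ty.$$
Differentiating $V=y^TKy+w^TK^{-1}w$ gives
$$V'=-c|\xi-\eta|^2-4(b^T\xi)(b^T\eta).$$
The first bound follows at once. For (6), write $-4(b^T\xi)(b^T\eta)=(b^T(\xi-\eta))^2-(b^T(\xi+\eta))^2$. ∎

**Theorem 1.** *Under Assumption 2, the following hold for both (1) and (2).*

*(i) The point $(\theta^*,\theta^*)$ is UGS, and for $t\ge t_\circ$,*
$$|x(t)|^2\le\big(1+2\sqrt{N\kappa/n}\big)^ne^{2\kappa N\Delta}\big(|x(t_\circ)|^2+|x(t_\circ)+2p(t_\circ)|^2\big).$$

*(ii) If $P(t_*)\ge\delta_*I$ for some $t_*$ and $\delta_*>0$, the point is UGES with rate $(1-\rho)\min\{\beta/4,\gamma\delta_*\}$.*

*(iii) If $\phi$ is bounded, the point is UGES if and only if $\phi$ is PE on $\ker P_\infty$. Under Assumption 1, the UGES constants depend only on the gains and on $n,N,\Delta,\rho,M,T,\delta$.*

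*Proof.* (i) Between recordings, apply Lemma 1 with $y=x$, $c=1$, and $R=Q$. Then $V'\le0$ outside $E$, and $V'\le2\kappa V$ on $E$.

At a recording, $K$ increases to a matrix $K_+$. All eigenvalues of $K^{-1/2}K_+K^{-1/2}$ are at least one, so $K_+\le(\det K_+/\det K)K$. Also $K_+^{-1}\le K^{-1}$. Hence
$$V(\tau)\le\frac{\det K(\tau)}{\det K(\tau_\circ)}\,e^{2\kappa\,\mathrm{meas}(E\cap[\tau_\circ,\tau])}\,V(\tau_\circ).\tag{7}$$
Since $K\ge I$, we have $|x|^2\le V\le(\det K)(|x|^2+|x+2p|^2)$. Moreover,
$$\operatorname{tr}Q^{1/2}\le\sqrt{n\operatorname{tr}Q}\le\sqrt{nN\kappa},$$
so $\det K\le(1+2\sqrt{N\kappa/n})^n$. This proves the stated bound. UGS follows because $V$ is uniformly equivalent to $|(x,p)|^2$.

(ii) Let $\lambda:=\gamma\delta_*/\beta$ and $\alpha:=(1-\rho)\min\{1/4,\lambda\}$. The function $y:=e^{\alpha\tau}x$ solves the equation of Lemma 1 with
$$c=1-2\alpha,\qquad R=Q-\alpha(1-\alpha)I.$$
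We have $c\ge1/2$, $c^2\ge\rho$, and, after time $t_*$, $R\ge\rho Q$. Outside $E$, condition (5) therefore gives
$$\psi\psi^T\le\rho(I+2Q^{1/2})\le c\,(cI+2R^{1/2}),$$
that is, $|b|^2\le c$. On $E$ we have $|b|^2\le2\kappa$. The argument for (7) now bounds $(y,y')$ uniformly after $t_*$, so $(x,p)$ decays at rate $\alpha$ in the time $\tau$. The claim follows from $d\tau/dt\ge\beta$, with (i) covering $[0,t_*]$.

(iii) Suppose that $\psi$ is PE on $\ker P_\infty$ with window length $T_1$. Consider windows of this length that lie after the last recording and miss $E$. We claim that $V$ contracts over each of them by a common factor less than one.

If not, there are solutions $x_j$ and signals $\psi_j$, shifted to $[0,T_1]$, with $V_j(0)=1$ and $V_j(T_1)\to1$. By (6), both $\xi_j-\eta_j$ and $\psi_j^Tx_j=b_j^T\xi_j$ tend to zero in $L^2$. The states are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. Its limit is nonzero and satisfies $x''+x'+Qx=0$ and $\xi=\eta$.

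The last equation says that $x'=Q^{1/2}x$. Thus $(2Q+Q^{1/2})x=0$, and $x$ is a nonzero constant in $\ker Q$. But $\int_0^{T_1}(\psi_j^Tx)^2d\tau\to0$, which contradicts PE. The claim and (i) give UGES.

Under Assumption 1, the same argument allows $\psi_j$ to come from any regressor with constants $M,T,\delta$. It also allows any constant matrices $Q_j\ge0$ with $\operatorname{tr}Q_j\le N\kappa$, after passing to a convergent subsequence. One contraction factor then serves every window that misses $E$ and the recording times. Among consecutive windows, at most $N(3+\Delta/T_1)$ fail to do so, and (7) controls those. This proves the uniformity.

Conversely, suppose that the point is UGES. The transition matrix of (3) is then bounded by some $C$ and has norm at most $1/2$ over intervals of some length $T_1$. For a unit vector $v\in\ker P_\infty$, we have $Q(\tau)v=0$ for all $\tau$. Hence $x\equiv v$ solves (3) with $\psi\psi^Tv$ on the right-hand side. Variation of constants gives
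$$1\le\tfrac12+C\sqrt\kappa\int_\tau^{\tau+T_1}|\psi^Tv|.$$
PE on $\ker P_\infty$ follows from the Cauchy–Schwarz inequality. ∎

If $\beta\ge2\gamma/\mu$, then (5) holds everywhere with $\rho=1/2$. Theorem 1 therefore contains [9, Thms. 1–4] and covers the online implementation of [9, Sec. IV-B]. For constant $Q$, condition (5) is an instance of the multivariable circle criterion [10, Sec. 7.1]. A related square-root condition on friction appears in [11]. The next section rests on a further property of (5): a bounded amount of data is enough to enforce it.

## IV. Concurrent learning for arbitrary gains

### A. Online implementation

Choose $\rho\in(0,1)$ and a waiting time $\Delta>0$, and let $\hat Q_0:=0$. Given $\hat Q_j$, record a data point at the first time $\tau_{j+1}$ at which
$$\psi^T(I+2\hat Q_j^{1/2})^{-1}\psi\ge\rho,\tag{8}$$
subject to $\tau_1\ge0$ and, for $j\ge1$, $\tau_{j+1}\ge\tau_j+\Delta$. Then set $\hat Q_{j+1}:=\hat Q_j+\psi(\tau_{j+1})\psi^T(\tau_{j+1})$.

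By right-continuity, a first such time exists whenever any such time exists. The rule needs no bound on $\phi$. It does not use the state, so the tuner remains a linear time-varying system. The following lemma limits the number of recordings.

**Lemma 2.** *For every $Q\ge0$ and $v\in\mathbb R^n$,*
$$\operatorname{tr}(Q+vv^T)^{1/2}-\operatorname{tr}Q^{1/2}\ge\min\{1,\ v^T(I+2Q^{1/2})^{-1}v\}.$$

*Proof.* Let $S:=Q^{1/2}$, $K:=I+2S$, and $D:=(Q+vv^T)^{1/2}-S\ge0$. Then $vv^T=SD+DS+D^2$. There is nothing to prove if $\operatorname{tr}D\ge1$. Otherwise $D^2\le D$. Since $S$ commutes with $K^{-1}$,
$$v^TK^{-1}v=\operatorname{tr}\big(K^{-1}(2SD+D^2)\big)\le\operatorname{tr}\big(K^{-1}(2S+I)D\big)=\operatorname{tr}D.\qquad∎$$

**Theorem 2.** *For any positive $\beta,\gamma,\mu$ and any piecewise continuous regressor, rule (8) records at most $n\kappa/\rho^2$ points. If $\rho^2>n\kappa/(\lfloor n\kappa\rfloor+1)$, it records at most $n\kappa$ points.*

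*With this rule, all conclusions of Theorem 1 hold for (1) and (2), even if finitely many other points are added offline or online. In particular, $(\theta^*,\theta^*)$ is always UGS. It is UGES if Assumption 1 holds or if the recorded regressors eventually span $\mathbb R^n$.*

*Proof.* If the rule records $j$ points, Lemma 2 gives
$$j\rho\le\operatorname{tr}\hat Q_j^{1/2}\le\sqrt{n\operatorname{tr}\hat Q_j}\le\sqrt{nj\kappa}.$$
Thus $j\le n\kappa/\rho^2$. The second bound follows because $j$ is an integer.

Outside the intervals $[\tau_j,\tau_j+\Delta)$, inequality (8) fails for the current matrix $\hat Q_j$. Since $Q\ge\hat Q_j$, condition (5) holds at those times. Hence Assumption 2 holds, with $N$ any bound on the total number of points. ∎

The trace of a matrix square root is a familiar potential in online learning [12], [13]. Selecting vectors by their size relative to the stored data is the idea behind online row sampling [14]. The particular test (8) is dictated by Lemma 1.

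### B. Transient analysis

The constant in Theorem 1(i) is exponential in $n$. If the initial data are sufficiently rich, as assumed in [9, Thms. 3–4], this can be avoided by recording more points. Keep the waiting time $\Delta$ and replace (8) by
$$4\kappa\,\psi^TQ^{-1}\psi\ge1,\tag{9}$$
where $Q$ is formed from all data stored so far. The proof below uses the standard determinant count (see [13]) and a variant of Sonin's energy $x^2+(x')^2/q$, which does not increase when the stiffness $q$ increases.

**Theorem 3.** *Let $\beta,\gamma,\mu$ be positive, and suppose that the initial data give $Q\ge\lambda I$ with $\lambda>0$. For any piecewise continuous regressor, rule (9) records at most*
$$N_1:=2n(1+4\kappa)\ln\big(1+\kappa(1+4\kappa)/\lambda\big)$$
*points. If $0<\Delta\le1/((2\kappa+1)N_1)$, then $(\theta^*,\theta^*)$ is UGES for (1) and (2), and for $t\ge t_\circ$,*
$$|x(t)|^2\le e^{1-\alpha_1\beta(t-t_\circ)}\big(|x(t_\circ)|^2+|x(t_\circ)+2p(t_\circ)|^2\big),$$
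*where $\alpha_1:=\frac12\big(1-(1+4\lambda)^{-1/2}\big)$.*

*Proof.* Each recording multiplies $\det Q$ by at least $1+1/(4\kappa)\ge e^{1/(1+4\kappa)}$. By the arithmetic–geometric mean inequality, $j$ recordings multiply it by at most $(1+j\kappa/(n\lambda))^n$. Writing $j=n(1+4\kappa)a$, we obtain
$$ae^{a/2}\le e^a-1\le a\kappa(1+4\kappa)/\lambda,$$
and hence $j\le N_1$.

Next, let $A:=\psi\psi^T$, $w:=x+2p$, $W:=(I+4Q)^{-1}$, and $u:=Ww$. The function $U:=|x|^2+w^TWw$ does not increase at a recording. Between recordings,
$$2x'=w-x,\qquad2w'=-w-W^{-1}x+2(I-2A)x.$$
It follows that $U'=-D-4u^TAx$, where
$$D:=U-2u^Tx=|x-u|^2+4u^TQu.$$
Since $2|u||x|\le|W|^{1/2}U$, we have $D\ge2\alpha_1U$, and $U'\le2\kappa U$ at all times.

Outside the waiting intervals, $A\le Q/(4\kappa)$, so $A^2\le Q/4$. At these times,
$$-4u^TAx\le-4u^TA(x-u)\le\tfrac12|x-u|^2+8|Au|^2\le D/2,$$
and therefore $U'\le-\alpha_1U$. The waiting intervals have total length at most $1/(2\kappa+1)$. Thus $U(\tau)\le e^{1-\alpha_1(\tau-\tau_\circ)}U(\tau_\circ)$. The claims follow because $W\le I$, $Q$ is bounded, and $d\tau/dt\ge\beta$. ∎

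## V. Lower bounds on the amount of recorded data

A *recording rule with budget $\overline N$* starts from an empty data set and adds the current measurement at no more than $\overline N$ distinct times. It never discards data. It is deterministic and causal: for fixed $\theta^*$ and initial state, its recording times in $[0,t]$ are determined by the regressor on $[0,t]$. In particular, it may use the histories of $y^*$, $\theta$, and $\vartheta$. Rule (8) and the rule of [9, Sec. IV-B] are examples.

We say that a rule *fails* if, for every $\theta^*$ and every initial state other than $(\theta^*,\theta^*)$, some regressor satisfying Assumption 1 makes $\theta$ unbounded.

### A. Destabilizing regressors

For a constant $Q\ge0$, let $e_1,\dots,e_n$ be orthonormal eigenvectors with eigenvalues $s_i^2$, where $s_1\ge\dots\ge s_n\ge0$. Put $k_i:=1+2s_i$ and $K:=I+2Q^{1/2}$. A periodic, piecewise continuous signal $\psi$ *destabilizes* $Q$ if the transition matrix of (3) over one period has spectral radius greater than one.

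**Lemma 3.** *For each $\epsilon\in(0,1/2]$ there is $\sigma>0$ with the following property. For every $s\ge0$, with $k:=1+2s$, there is a positive integer multiple $\omega$ of $\sigma$ such that $\zeta:=\sigma+\mathrm i\omega$ and $h:=-(\zeta^2+\zeta+s^2)$ satisfy*
$$\operatorname{Re}h\ge\epsilon k/2,\qquad|h|\le2k,\qquad q:=\frac{|h|^2}{k\operatorname{Re}h}\in[1-2\epsilon,1+2\epsilon].$$

*Proof.* Let $d:=s+\epsilon$ and $\omega_0:=\sqrt{s^2+d}$. Then $\epsilon k\le d\le k$ and $\omega_0\le k$. At $\zeta=\mathrm i\omega_0$, the value of $h$ is $h_0=d-\mathrm i\omega_0$. It satisfies $|h_0|\le\sqrt2\,k$ and $|h_0|^2=kd+\epsilon^2$, so the corresponding $q$ lies in $[1,1+\epsilon]$.

For $\sigma\le1/2$, round $\omega_0$ up to a multiple $\omega$ of $\sigma$. Then
$$|h-h_0|=|\zeta-\mathrm i\omega_0|\,|\zeta+\mathrm i\omega_0+1|\le8\sigma k.$$
The map $u\mapsto|u|^2/\operatorname{Re}u$ is uniformly continuous on $\{\operatorname{Re}u\ge\epsilon/2,\ |u|\le2\}$. Applying it to $h/k$ and $h_0/k$ shows that one small $\sigma$ works for all $s$. ∎

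The next lemma supplies three kinds of signals. The second is the classical square-wave parametric resonance of Meissner [15]. The third nearly attains the threshold in (5) without requiring repeated eigenvalues.

**Lemma 4.** *(a) If $\dim\ker Q\ge2$ and $\kappa>1$, then $Q$ is destabilized by a signal with $\sup|\psi|^2<\kappa$.*

*(b) Every $Q$ is destabilized by a signal parallel to $e_n$ with $|\psi|^2\le6s_n+37/4$.*

*(c) For each $\varepsilon>0$ there is an integer $r$, independent of $n$ and $Q$, with the following property. Let $a_i\in[0,1/r]$ sum to one, and let $\bar k:=\max\{k_i:a_i>0\}$. Then $Q$ is destabilized by a signal whose nonzero values lie in $\operatorname{span}\{e_i:a_i>0\}$ and satisfy*
$$\psi^TK^{-1}\psi\le1+\varepsilon,\qquad\Big||\psi|^2-\sum_ia_ik_i\Big|\le\varepsilon\bar k.\tag{10}$$

*Proof.* (a) Identify a plane in $\ker Q$ with $\mathbb C$, and apply Lemma 3 with $s=0$ and $1+2\epsilon<\kappa$. Put $x:=e^{\zeta\tau}$ and $\psi:=he^{\mathrm i\omega\tau}/\sqrt{\operatorname{Re}h}$. The real inner product of these vectors is $e^{\sigma\tau}\sqrt{\operatorname{Re}h}$. Hence $\psi\psi^Tx=hx$, and $x$ is an exponentially growing solution of (3). Finally, $|\psi|^2=q<\kappa$.

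(b) Write $s:=s_n$. Along $e_n$, the function $y:=e^{\tau/2}x$ satisfies $y''+(s^2+|\psi|^2-1/4)y=0$. Take $|\psi|^2=6s+37/4$ for a time $\pi/(2(s+3))$, and then $|\psi|^2=2s+5/4$ for a time $\pi/(2(s+1))$. These are quarter periods at the frequencies $s+3$ and $s+1$. Together they map $(y,y')=(1,0)$ to $(-(s+3)/(s+1),0)$.

With $u:=1/(s+2)\le1/2$, the corresponding multiplier for (3) has log-modulus
$$\ln\frac{1+u}{1-u}-\frac{\pi u}{2(1-u^2)}\ge2u\Big(1+\frac{u^2}3-\frac{\pi}{4(1-u^2)}\Big).$$
This is positive because $(1+u^2/3)(1-u^2)\ge13/16>\pi/4$.

(c) Fix a small $\epsilon>0$. Lemma 3 provides $\sigma$ and, for each $s_i$, numbers $\omega_i,h_i,q_i$. Let $m_i:=\sqrt{2a_i/\operatorname{Re}h_i}$. For phases $\chi_i$ to be chosen, define
$$x_0:=e^{\sigma\tau}\sum_im_i\cos(\omega_i\tau+\chi_i)e_i,\qquad u:=\sum_im_i\operatorname{Re}\big(h_ie^{\mathrm i(\omega_i\tau+\chi_i)}\big)e_i.$$
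Then $u$ has period $\Pi:=2\pi/\sigma$, and $x_0''+x_0'+Qx_0=-e^{\sigma\tau}u$.

*Choice of phases.* Consider
$$G_1:=e^{-\sigma\tau}u^Tx_0,\qquad G_2:=u^TK^{-1}u,\qquad G_3:=|u|^2/\bar k.$$
Note that $G_2\le2\sum_ia_iq_i\le4$. If the phases are independent and uniform, the means at each $\tau$ are $1$, $\sum_ia_iq_i$, and $\sum_ia_iq_ik_i/\bar k$. Each $G_l$ is a sum of independent terms, the $i$th of which has absolute value at most $8a_i/\epsilon$. Its variance is therefore at most $64/(\epsilon^2r)$.

Let $Z$ be the set of times at which some $G_l$ differs from its mean by more than $\epsilon$. By Chebyshev's inequality and Fubini's theorem, the phases can be fixed so that the measure $\nu$ of $Z$ in one period satisfies
$$\nu\le192\,\Pi/(\epsilon^4r).$$
Choose $r$ so large that this bound is less than $\min\{\Pi,\epsilon/10\}$. The $G_l$ are trigonometric polynomials, so $Z$ consists of finitely many open intervals per period. Add their left endpoints to $Z$.

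*Removal of the forcing on $Z$.* By Lemma 1 with $c=1$ and $\psi=0$, the flow of $y''+y'+Qy=0$ is nonexpansive in the norm $V^{1/2}$. In this norm, the state $(0,u)$ has size $2\sqrt{G_2}\le4$. Variation of constants from $-\infty$ thus defines a solution of
$$y''+y'+Qy=e^{\sigma\tau}\mathbf 1_Zu$$
such that $e^{-\sigma\tau}y$ is $\Pi$-periodic and
$$|K^{1/2}y(\tau)|\le4\int_{-\infty}^\tau e^{\sigma s}\mathbf 1_Z(s)\,ds\le\frac{4\nu e^{\sigma\tau}}{1-e^{-2\pi}}\le5\nu e^{\sigma\tau}.$$

Set $x:=x_0+y$ and $g:=e^{-\sigma\tau}u^Tx$. The function $g$ is continuous and periodic. Outside $Z$, it satisfies $|g-1|\le\epsilon+10\nu\le2\epsilon$. Define $\psi:=u/\sqrt g$ outside $Z$ and $\psi:=0$ on $Z$. Then
$$\psi\psi^Tx=e^{\sigma\tau}(1-\mathbf 1_Z)u,$$
so $x$ solves (3). This solution is nonzero and satisfies $x(\tau+\Pi)=e^{2\pi}x(\tau)$. Hence $\psi$ destabilizes $Q$.

Outside $Z$, with absolute implied constants,
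$$\psi^TK^{-1}\psi=G_2/g=1+O(\epsilon),\qquad|\psi|^2/\bar k=G_3/g=\sum_ia_ik_i/\bar k+O(\epsilon).$$
Taking $\epsilon$ small in terms of $\varepsilon$ gives (10). ∎

### B. Optimality of the online implementation

We now switch to a new destabilizing signal after each recording. A *strategy* assigns to some matrices $Q\ge0$ a signal $\psi_Q$ that destabilizes $Q$ and has $\sup|\psi_Q|^2<\kappa$. Given $\upsilon\in(0,1]$, a *play* is a sequence
$$Q_0=0,\qquad Q_{j+1}=Q_j+v_jv_j^T,$$
in which each $v_j$ is either a value of $\psi_{Q_j}$ or *small*, meaning $|v_j|\le\upsilon$.

**Lemma 5.** *Let $\kappa>1$. Suppose that, for some strategy and some $\upsilon$, the strategy is defined at $Q_j$ for every $j\le\overline N$ in every play. Then every recording rule with budget $\overline N$ fails.*

*Proof.* First hold $Q$ fixed. Append to each period of $\psi_Q$ a further $n$ intervals on which the signal equals $\upsilon e_1,\dots,\upsilon e_n$. If these intervals are short enough, continuity of the spectral radius shows that the new periodic signal still destabilizes $Q$. It is also PE on $\mathbb R^n$. The initial states whose solutions stay bounded form a proper subspace of $\mathbb R^{2n}$.

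Any nonzero state can be steered out of that subspace using small values. Indeed, let $\mathcal R$ be the span of the states reachable from it by small piecewise constant signals. For each small $v$, this space is invariant under the flow of
$$M_v(x,p):=(p,\,-p-Qx-vv^Tx),$$
and hence under $M_v$. It contains a state with $x\ne0$, as we see by applying $M_0$ if necessary. Applying $M_0-M_v$ to this state for all small $v$ shows that $\mathcal R$ contains $\{0\}\times\mathbb R^n$. Applying $M_0$ once more gives $\mathcal R=\mathbb R^{2n}$.

Thus, from any nonzero state, some eventually periodic PE signal makes $(x,p)$ unbounded, using only small values and values of $\psi_Q$. Then $x$ itself is unbounded, since $p'=-p-(Q+\psi\psi^T)x$.

Now fix the rule, $\theta^*$, and the initial state, and start with such a signal for $Q_0$. If the rule records a point, choose a time after that recording and before the next one, if there is a next one. At this time the state is still nonzero. Switch there to a signal constructed for this state and for $Q_1$. By causality, the switch does not alter earlier recordings.

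Repeat this step after each recording. After at most $\overline N$ switches the rule records nothing further, and $x$ is unbounded. The complete signal is piecewise continuous, is PE, and satisfies $\sup|\psi|^2<\kappa$. Equation (4) and the inverse time change give the required regressor. ∎

We also use a standard trace inequality. For a concave function $f$ on $[0,\infty)$, Jensen's inequality in the eigenbasis of $Q$ gives
$$\operatorname{tr}f(Q+vv^T)\le\sum_if\big(s_i^2+(e_i^Tv)^2\big).\tag{11}$$

**Theorem 4.** *Let $n\ge2$ and $\kappa>1$. For both (1) and (2), every recording rule with budget $\overline N$ fails in each of the following cases:*

*(a) $\overline N\le n-2$;*

*(b) $\overline N\le n\kappa/40$;*

*(c) $\overline N\le(1-\varepsilon_0)n\kappa$ and $\min\{n,\kappa\}\ge C(\varepsilon_0)$, where $\varepsilon_0\in(0,1)$ is arbitrary and $C(\varepsilon_0)$ depends only on $\varepsilon_0$.*

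*Proof.* We verify the hypothesis of Lemma 5 in each case.

(a) In every play, $\operatorname{rank}Q_j\le j\le n-2$, so Lemma 4(a) applies.

(b) If $\kappa<20$, then $\overline N<n/2\le n-1$ and (a) applies. For $\kappa\ge20$, use Lemma 4(b) with $\upsilon=n^{-1/2}$. A value of that signal raises $\operatorname{tr}Q^{1/2}$ by at most
$$\sqrt{s_n^2+6s_n+37/4}-s_n\le3.1.$$
By (11), a small vector raises it by at most one. At stage $j\le n\kappa/40$ we therefore have $s_n\le3.1j/n$, and
$$6s_n+37/4\le0.465\kappa+9.25<\kappa.$$
Hence the strategy is defined at that stage.

(c) Put $\varepsilon:=\varepsilon_0/17$, take $r$ from Lemma 4(c), and set
$$\Lambda:=(1-3\varepsilon)\kappa,\qquad\upsilon^2:=\min\{\varepsilon,1/(n\kappa)\}.$$
We may assume $n\ge r$ and $\Lambda\ge3$. Below, $o(1)$ denotes a quantity that tends to zero as $\min\{n,\kappa\}\to\infty$ with $\varepsilon$ fixed, uniformly over plays.

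*The strategy.* Let $\ell$ be the number of indices with $k_i>\Lambda$. The strategy is defined when $\ell+r\le n$, and it applies Lemma 4(c) with the following weights.

- If $\ell\ge r$ and $s_{\ell-r+1}\le\Lambda$, call the stage *mixed*. Put weight $a/r$ on each of $\ell-r+1,\dots,\ell$ and weight $(1-a)/r$ on each of $\ell+1,\dots,\ell+r$. The first group has $k_i>\Lambda$ and the second has $k_i\le\Lambda$, so we can choose $a\in[0,1]$ with $\sum_ia_ik_i=\Lambda$.
- Otherwise, call the stage *pure*, and put weight $1/r$ on each of $\ell+1,\dots,\ell+r$.

Every index used has $s_i\le\Lambda$, so $\bar k\le3\Lambda$. By (10), $|\psi|^2\le(1+3\varepsilon)\Lambda<\kappa$, as required. At a mixed stage, nonzero values also satisfy $|\psi|^2\ge(1-3\varepsilon)\Lambda$.

*Two invariants.* At every stage $j\le n\kappa$,
$$s_1^2\le\Lambda^2+\kappa+j\upsilon^2,\qquad s_i^2\le j\upsilon^2\quad\text{for }i>\ell+r.$$
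To prove this by induction, note that $\ell$ never decreases and that a small vector raises each ordered eigenvalue by at most $\upsilon^2$. Any other vector changes $Q$ only on the span of the eigenvectors used. On that span, the new eigenvalues are at most $\Lambda^2+\kappa$. The $n-\ell-r$ smallest eigenvalues are unchanged. This proves both invariants. Since $\kappa\le2\Lambda$, they imply
$$s_i\le\Lambda+1\ \text{ for all }i,\qquad s_i\le1\ \text{ for }i>\ell+r.\tag{12}$$

*Two potentials.* Let $f(\lambda):=\sqrt\lambda-\frac12\ln(1+2\sqrt\lambda)$. This function is concave, with derivative $1/(1+2\sqrt\lambda)$. Define
$$F(Q):=\operatorname{tr}f(Q),\qquad\Phi(Q):=\Lambda F(Q)-\operatorname{tr}Q\le\sum_is_i(\Lambda-s_i).$$
By (11), adding $vv^T$ raises $F$ by at most $v^TK^{-1}v$. Consequently,
$$F(Q_j)\le(1+\varepsilon)j.\tag{13}$$
Any step raises $\Phi$ by at most $2\Lambda$. A step from a mixed stage raises it by at most $(1+\varepsilon)\Lambda-(1-3\varepsilon)\Lambda=4\varepsilon\Lambda$. The latter bound also holds for small vectors, since $\upsilon^2\le\varepsilon$.

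At a pure stage, (12) shows that at most $2r$ indices satisfy $1<s_i\le\Lambda$. Hence $\Phi\le r\Lambda^2/2+n\Lambda$ there. Stage zero is pure. Counting from the most recent pure stage, we find for every $j\le n\kappa$ that
$$\Phi(Q_j)\le r\Lambda^2/2+(n+2)\Lambda+4\varepsilon\Lambda n\kappa=(4\varepsilon+o(1))\Lambda n\kappa.\tag{14}$$

*Length of a play.* Suppose that the strategy is first undefined at a stage $j\le n\kappa$, so that $\ell>n-r$. By (12) and (14),
$$\sum_is_i(\Lambda+1-s_i)=\Phi+\frac\Lambda2\sum_i\ln k_i+\sum_is_i\le(4\varepsilon+o(1))\Lambda n\kappa.$$
Every term on the left is nonnegative. For $i\le\ell$, we also have $s_i>(\Lambda-1)/2\ge\Lambda/3$. Therefore
$$\sum_{i\le\ell}(\Lambda+1-s_i)\le(12\varepsilon+o(1))n\kappa,$$
and so
$$\sum_is_i\ge(n-r)\Lambda-(12\varepsilon+o(1))n\kappa=(1-15\varepsilon-o(1))n\kappa.$$
Finally, $F\ge\sum_is_i-\frac n2\ln(2\Lambda+3)$, and (13) gives $j\ge(1-16\varepsilon-o(1))n\kappa$. For large $\min\{n,\kappa\}$, this exceeds $(1-17\varepsilon)n\kappa\ge\overline N$. The strategy is thus defined at every stage $j\le\overline N$. ∎

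Let $N^*$ be the least budget of a recording rule that keeps $\theta$ bounded for every $\theta^*$, every initial state, and every regressor satisfying Assumption 1. If $\kappa\le1$, Theorem 1 with no data gives $N^*=0$. If $n\ge2$ and $\kappa>1$, Theorems 2 and 4 give
$$\max\{n-1,\ n\kappa/40\}\le N^*\le n\kappa,\qquad\lim_{\min\{n,\kappa\}\to\infty}\frac{N^*}{n\kappa}=1.$$
The same bounds hold if UGES is required in place of boundedness.

Data chosen freely in advance can be fewer. For $\kappa>1$, take $\lceil\kappa/4\rceil$ points along each coordinate axis, each with $|\psi|^2=\kappa-1$. Then $I+2Q^{1/2}\ge\kappa I$, and Theorem 1 gives UGES for every bounded regressor. Online recording therefore needs asymptotically at least four times as many points as designed data.

Theorem 4 counts the terms of $B_t$, with the weights used in [9]. It is not a bound on computer memory, since $B_t$ can be stored as one matrix and one vector. It does not cover rules that randomize, reweight, or replace data.
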